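# A ONE-MATROID PROOF OF THE TIME BOUND FOR MINIMUM WEIGHT BASES WITH COLOR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 0. Abstract.

Brezovec, Cornuéjols and Glover showed that a minimum weight base of a matroid, subject to lower and upper bounds on the number of elements of each of $m$ colors, can be found in time $O(r(nc + m\log m))$. Here $n$ is the number of elements, $r$ is the rank, and $c$ is the time needed to list a fundamental circuit. We give a short proof of this theorem that uses no second matroid and no artificial elements. The bounds become a convex penalty, and each color receives a price equal to its distance from a source node. Prices only rise, so a color that has gained an element never loses one, and at most $r$ exchanges take place. The proof applies to any convex costs on the color counts that can be evaluated in constant time.

## 1. Introduction.

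Let $M$ be a matroid of rank $r \ge 1$ on a set $E$ of $n$ elements with real weights $w(e)$. The set $E$ is divided into nonempty color classes $E_1, \dots, E_m$. Write $\gamma(e)$ for the color of $e$, and $x_i(B) = |B \cap E_i|$. Given integers $l_i \le u_i$, we study the problem

$$\text{(P)}\qquad \text{minimize } w(B) \text{ over the bases } B \text{ with } l_i \le x_i(B) \le u_i \text{ for all } i.$$

The matroid is given by a routine that takes an independent set $I$ and an element $f \notin I$, and either lists the circuit in $I + f$ or reports that there is none. One call, including its output, takes time at most $c$. Arithmetic operations and comparisons take unit time. The main result of Brezovec, Cornuéjols and Glover [BCG2] is the following.

**Theorem 1.** In time $O(r(nc + m\log m))$ one can solve (P) or show that it is infeasible.

Their proof treats the bounds as a second matroid $M'$ and imports three theorems on weighted matroid intersection from [BCG1]. It transfers these to a digraph on the colors and builds a starting solution with artificial elements. A case analysis along each augmenting path then shows that reduced weights stay nonnegative. The simplest alternative known to us is Frank's weight splitting ([F], see also [S, Chapter 41]). This also works in both matroids, and its digraph has $n$ nodes, so a contraction argument must be added to obtain Theorem 1. Both approaches must deal with unreachable nodes and with the failure to find a path.

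Our proof uses $M$ alone. Every base is an admissible iterate, every node is reachable, and the only price update is to replace prices by distances. Feasibility is examined once, at the end. The proof consists of Sections 2 to 4, and the only result quoted without proof, beyond the definitions and elementary properties of matroids, is the standard one on shortest paths.

The tools are classical. Lemma 2 is Frank's exchange lemma [F], for which we give a short proof by the greedy algorithm. Reusing distances as potentials is due to Edmonds and Karp [EK] and Tomizawa [T], and the digraph on the colors comes from [BCG2]. Convex costs of the kind used here belong to the theory of M-convex functions [M]. Prices on the classes of a partition also appear in Zhou's recent algorithm for packing arborescences [Z]. Algorithms for prescribed color counts were given in [GT1] for two colors and in [FS] for several. Our contribution is the one-matroid argument of Sections 3 and 4. The time bound itself is unchanged.

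The last two sections are not needed for Theorem 1. Section 5 derives from the same lemmas the optimality, augmentation and reduced weight theorems of [BCG2]. Section 6 recovers its bounds for bipartite matching and colored spanning trees.

## 2. Known results

Let $B$ be a base and $f \notin B$, and let $C(B,f)$ be the circuit in $B + f$. The pair $(f,e)$ is a **swap** if $e \in C(B,f) - f$, that is, if $e \in B$ and $B + f - e$ is a base. Given weights $v$, the swap is **tight** if $v(e) = v(f)$. A base of least weight is called **$v$-minimum**.

**Lemma 1.** A base $B$ is $v$-minimum if and only if $v(e) \le v(f)$ for every swap $(f,e)$.

**Proof.** Necessity is clear. If the condition holds, then for each $\theta$ the elements of $B$ of weight at most $\theta$ span all elements of weight at most $\theta$. So no base has more such elements than $B$. Hence, for each $t$, the $t$-th lightest element of $B$ is no heavier than that of any other base. //

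**Lemma 2.** Let $B$ be $v$-minimum, and let $(f_1,e_1), \dots, (f_q,e_q)$ be tight swaps on $2q$ distinct elements. Suppose that no $(f_i,e_h)$ with $i < h$ is a tight swap. Then $B' = B + \{f_1,\dots,f_q\} - \{e_1,\dots,e_q\}$ is a $v$-minimum base.

**Proof.** Sort $B + \{f_1,\dots,f_q\}$ by nondecreasing weight. Among equal weights put the $e_i$ last, in order of index. By Lemma 1 and the hypothesis, $e_i$ is the last element of the circuit $C(B,f_i)$. So the greedy algorithm, which keeps each element not spanned by its predecessors, rejects every $e_i$ and returns a base contained in $B'$. Since $|B'| = r$, that base is $B'$. Finally, $v(B') = v(B)$. //

A **potential** for a digraph with arc lengths is a vector $p$ such that $p_j \le p_i + \ell$ for each arc of length $\ell$ from $i$ to $j$. The arc is **tight** if equality holds. A potential exists if and only if there is no negative dicycle. Dipaths do not repeat nodes.

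**Proposition 1.** [EK, T, FT]. Suppose that a digraph has $N$ nodes, all reachable from $s$, and $\rho$ arcs, and that a potential $p$ with $p_s = 0$ is given. Then the distances $d$ from $s$ can be found in time $O(\rho + N\log N)$. They form a potential, and $d \ge p$. A dipath from $s$ is shortest if and only if all its arcs are tight for $d$.

## 3. The Algorithm

Let $\varphi_1,\dots,\varphi_m$ be real functions on the integers, computable in constant time. Assume that they are convex, so that each slope $a_i(t) = \varphi_i(t) - \varphi_i(t-1)$ is nondecreasing in $t$. We solve the problem

$$\text{(Q)}\qquad \text{minimize } F(B) = w(B) + \sum_i \varphi_i(x_i(B)) \text{ over all bases } B.$$

To obtain (P), take

$$\varphi_i(t) = K\max\{l_i - t,\ 0,\ t - u_i\}, \qquad K = 1 + \sum_{e \in E}|w(e)|.$$

The weights of two bases differ by less than $K$. Hence an optimal base for (Q) either solves (P), or violates a bound and thereby shows that (P) is infeasible.

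For the current base $B$, write $x_i = x_i(B)$. The digraph $D(B)$ has nodes $s, 1, \dots, m$ and two kinds of arcs:

- for each color $i$, a **source arc** from $s$ to $i$ of length $a_i(x_i+1)$;
- for each swap $(f,e)$, a **swap arc** from $\gamma(f)$ to $\gamma(e)$ of length $w(f) - w(e)$.

Given prices $p_1,\dots,p_m$, put $p_s = 0$ and $w_p(e) = w(e) + p_{\gamma(e)}$. The potential inequality for a swap arc reads $w_p(e) \le w_p(f)$. By Lemma 1, therefore, $p$ is a potential for $D(B)$ if and only if

$$B \text{ is } w_p\text{-minimum}, \quad\text{and}\quad p_i \le a_i(x_i+1) \text{ for all } i. \tag{1}$$

Call a color $k$ **crowded** if $p_k < a_k(x_k)$.

**Step 0.** Let $B$ be a $w$-minimum base. Give every color the price $\min_i a_i(x_i+1)$, so that (1) holds.

**Step 1.** Replace $p$ by the distances from $s$ in $D(B)$. If no color is crowded, stop.

**Step 2.** Choose any crowded color $k$ and, among the shortest $s$-$k$ dipaths, a dipath $P$ with the fewest arcs. Let $(f_1,e_1),\dots,(f_q,e_q)$ be its swap arcs in order. Replace $B$ by $B + \{f_1,\dots,f_q\} - \{e_1,\dots,e_q\}$, and go to Step 1.

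Let $j$ be the first color on $P$. We have $j \ne k$, because the source arc into $j$ is tight and the source arc into $k$ is not: $p_k < a_k(x_k) \le a_k(x_k+1)$. Since $\gamma(e_i) = \gamma(f_{i+1})$, Step 2 raises $x_j$ by one, lowers $x_k$ by one, and changes no other count. We say that $j$ **gains** and $k$ **loses**.

**Theorem 2.** After every step, $B$ is a base and (1) holds. When the algorithm stops, $B$ is optimal for (Q).

**Proof.** Step 1 preserves (1) by Proposition 1. In Step 2 the swaps on $P$ are tight for $w_p$, and their elements are distinct because $P$ repeats no node. A tight swap $(f_i,e_h)$ with $i<h$ would give a shortest $s$-$k$ dipath with fewer arcs. So the new set is a $w_p$-minimum base by Lemma 2. The inequality in (1) persists for $j$ because $a_j$ is nondecreasing, and for $k$ because $k$ was crowded.

At the end, $a_i(x_i) \le p_i \le a_i(x_i+1)$ for every $i$. By convexity,

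$$\varphi_i(t) - \varphi_i(x_i) \ge p_i\,(t - x_i) \quad \text{for all integers } t. \tag{2}$$

For any base $A$, put $t = x_i(A)$ and sum over $i$. This gives $F(A) - F(B) \ge w_p(A) - w_p(B) \ge 0$. //

## 4. Complexity of the Algorithm.

**Theorem 3.** Step 2 is executed at most $r$ times.

**Proof.** Each execution of Step 1 starts with a potential, so prices never decrease, by Proposition 1. When a color $j$ gains, its source arc is tight. Thus $p_j = a_j(x_j)$ for the new value of $x_j$, and $j$ is not crowded. It stays uncrowded while $x_j$ is unchanged, and any further gain restores the equality. So a color that has gained never loses.

Consequently each color loses at most as many times as it has elements in the initial base. These numbers sum to $r$, and every execution of Step 2 causes one loss. //

**Proof of Theorem 1.** The initial base is found in $r$ passes over $E$, each adding a lightest element that preserves independence. This takes time $O(rnc)$, and the base is $w$-minimum by Lemma 1.

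At most $n$ calls of the circuit routine list all the swap arcs of $D(B)$, and there are $m \le n$ source arcs. So $D(B)$ is built in time $O(nc)$ and has $O(nc)$ arcs. By Proposition 1, Step 1 takes time $O(nc + m\log m)$. Breadth-first search on the tight arcs finds $P$ in time $O(nc)$. By Theorems 2 and 3, we solve (Q), and hence (P), in time $O(r(nc + m\log m))$. //

## 5. The State Digraph.

This section returns to the two-matroid setting, in order to recover Theorems 4(i), 5 and 6 of [BCG2].

Let $B$ be feasible for (P). The $r$-subsets of $E$ that satisfy the bounds are the bases of a matroid $M'$, the generalized partition matroid. The **state digraph** $S(B)$ has the colors as nodes. It contains the swap arcs of $D(B)$ and, for each swap $(f,e)$ of $B$ in $M'$, a **count arc** from $\gamma(e)$ to $\gamma(f)$ of length $0$. This is the digraph of [BCG2] with all arcs reversed.

Regard prices as weights on the elements by $p(e) = p_{\gamma(e)}$. By Lemma 1, $p$ is a potential for $S(B)$ if and only if $B$ is $(w+p)$-minimum in $M$ and $(-p)$-minimum in $M'$.

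**Theorem 4.** A feasible base $B$ is optimal for (P) if and only if $S(B)$ has no negative dicycle.

**Proof.** If $S(B)$ has a potential, then $B$ minimizes both $w+p$ and $-p$ over the feasible bases, and so it minimizes $w$. Conversely, our algorithm ends with an optimal base $B^*$ and prices $p$. By (1) and (2), $B^*$ is $(w+p)$-minimum in $M$ and $(-p)$-minimum in $M'$. An optimal $B$ has $w(B) = w(B^*)$, so it attains both minima too. //

Now let $B$ be optimal and $\alpha \in B$. In [BCG2], $\alpha$ is an artificial element and the matroid is an extension of the original one, truncated to rank $r$. Obtain $S^*$ from $S(B)$ by making the count arcs that involve $\alpha$ start at a new node $s$, and the swap arcs that involve $\alpha$ end at a new node $t$.

**Theorem 5.** (i) Some feasible base avoids $\alpha$ if and only if $S^*$ has an $s$-$t$ dipath.

(ii) Let $P$ be a shortest $s$-$t$ dipath, with swap arcs $(f_1,e_1),\dots,(f_q,e_q)$. Suppose that no shortest $s$-$t$ dipath has swap arcs using only a proper subset of the $f_i$ and a proper subset of the $e_i$. Then $B' = B + \{f_1,\dots,f_q\} - \{e_1,\dots,e_q\}$ is optimal among the feasible bases avoiding $\alpha$.

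(iii) In the setting of (ii), every potential for $S^*$ that makes $P$ tight is a potential for $S(B')$, formed on $E - \alpha$. That is, it gives nonnegative reduced weights for the next iteration.

**Proof.** By Theorem 4, $S^*$ has no negative dicycle. Add arcs of large length $L$ from $s$ to all other nodes, and take distances from $s$. This yields a potential for $S^*$. It makes every shortest $s$-$t$ dipath tight, and if there is no such dipath, then $p_t - p_s \to \infty$ with $L$.

For any potential $p$ for $S^*$, put $v = w + p$ and $v' = -p$ on $E - \alpha$, and put $v(\alpha) = w(\alpha) + p_t$ and $v'(\alpha) = -p_s$. By Lemma 1, $B$ is $v$-minimum in $M$ and $v'$-minimum in $M'$. So every feasible base $A$ avoiding $\alpha$ satisfies
$$w(A) = v(A) + v'(A) \ge w(B) + p_t - p_s.$$
This proves necessity in (i). Sufficiency follows from (ii), applied to a shortest dipath with the fewest swap arcs.

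Let $p$ make $P$ tight, and write $e_0 = e_q = \alpha$. We claim that each $(f_i,e_{i-1})$ is a swap in $M'$. This is clear if the two colors agree. Otherwise, the run of count arcs preceding $(f_i,e_i)$ on $P$ shows that $\gamma(e_{i-1})$ is above its lower bound and $\gamma(f_i)$ is below its upper bound. The swap is tight for $v'$, because $p$ is constant along the run.

For $i<h$, a tight swap $(f_i,e_h)$ in $M$, or a tight swap $(f_h,e_{i-1})$ in $M'$, would shortcut $P$, contrary to hypothesis. Apply Lemma 2 to the pairs $(f_i,e_i)$ in $M$, and to the pairs $(f_i,e_{i-1})$, in reverse order, in $M'$. It shows that $B'$ is a $v$-minimum base of $M$ and a $v'$-minimum base of $M'$. Since $v + v' = w$ on $E - \alpha$, we get (ii), and Lemma 1 gives (iii). //

## 6. Weighted bipartite matching and minimum spanning trees.

Let $G = (V,E)$ be bipartite, with sides $V_1, V_2$ of equal size and no isolated nodes. Call an edge set independent if no two of its edges meet in $V_1$. Color each edge by its end in $V_2$, and set $l_i = u_i = 1$. If we store the chosen edge at each node of $V_1$, then $c = O(1)$. Theorem 1 thus finds a minimum weight perfect matching, if there is one, in time $O(|V|\,|E| + |V|^2\log|V|)$.

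Next let $M$ be the graphic matroid of a connected graph $G = (V,E)$. For each tree edge $e$ and color $j$, we need only one swap arc $(f,e)$, with $f \in E_j$ as light as possible. Every omitted arc is parallel to a retained arc that is no longer. Hence the distances, and the least number of arcs on a shortest dipath, are unchanged.

The retained arcs are found by the labeling procedure that [BCG2] credits to Gabow. Within each color, discard all but the lightest of any parallel edges, and sort the rest once, in total time $O(|E|\log|V|)$. To process color $j$, scan its nontree edges $f$ in order, labeling with $f$ and contracting the unlabeled tree edges of $C(B,f)$. Set union along a known tree takes linear time [GT2], so this costs $O(|E_j| + |V|)$.

An iteration therefore takes time $O(|E| + m|V| + m\log m)$, and the total is within $O(|E|\,|V| + m^2|V| + m|V|^2)$. For degree bounds on a nonempty stable set $V^*$, use one color for the edges at each node of $V^*$ and one for any remaining edges. The time is then $O(|V|\,|E| + |V^*|\,|V|^2)$.
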